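# Held–Karp Integrality Gaps Beyond 3/2 for the Biased Traveling Salesman Problem in Bipartitioned Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the biased traveling salesman problem (BTSP), the points of a metric space are divided into two classes, and each edge between the classes has its cost multiplied by a bias factor of at least 1. Zhao, Duong, Hong, and Shin recently gave a $(2\alpha+\varepsilon)$-approximation, where $\alpha<3/2$ is the best ratio for the metric TSP, and they raised the question of approaching the metric ratio $3/2$. We show that no analysis against the Held–Karp relaxation can reach that ratio. The integrality gap of this relaxation is at least $23/15$ for the BTSP and at least $31/20$ for its path variant. Both bounds are approached as a uniform bias $\beta$ grows, and both gaps exceed $3/2$ for every $\beta\ge133$. The corresponding metric gaps are at most $3/2$. For every uniform bias $\beta>1$, we also prove that the gap for tours is at least $(3\beta+1)/(2\beta+1)>4/3$. Our examples come from 2-edge-connected spanning subgraphs whose cross edges are independent. We show that an optimal tour costs at most $5/3$ times any such subgraph.

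**Index Terms:** Approximation algorithms, biased triangle inequality, integrality gap, traveling salesman problem.

## I. Introduction

The traveling salesman problem (TSP) asks for a cheapest Hamiltonian cycle in a complete graph with nonnegative edge costs. To prove that a tour is nearly optimal, one needs a lower bound on the optimum. The standard one is the value of the Held–Karp linear program [4], [5]. For metric costs, Christofides' tour is within $3/2$ of this value [6], [7].

### A. Background and Motivation

Mohan, Ramani, and Mishra [1] introduced the biased TSP (BTSP). The vertices of a metric instance are split into two classes, and an edge joining the classes, called a *cross edge*, may cost more than its length. They gave a $7/2$-approximation. Zhao, Duong, Hong, and Shin [2] improved the ratio to $2\alpha+\varepsilon$ and gave a quadratic-time 4-approximation. They name the distance to the metric ratio $3/2$ as an open direction.

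The natural way to close this distance would be to extend the Held–Karp analysis of Christofides' algorithm. That has recently been achieved, with ratio exactly $3/2$, for the metric path problem [9]. We prove that it is impossible for the BTSP, whatever rounding procedure is used.

### B. Contributions

Let $\gamma(\beta)$ be the Held–Karp integrality gap over instances in which every cross edge has bias $\beta$. Let $\gamma_{\rm path}(\beta)$ be its analogue for Hamiltonian paths with prescribed terminals.

*1) Gaps Above $3/2$ for Large Bias:* For $\beta\ge13$ and $h=\lfloor(\beta-1)/4\rfloor$, Theorem 1 gives

$$\gamma(\beta)\ge\frac{23}{15}-\frac{16}{15h},\qquad \gamma_{\rm path}(\beta)\ge\frac{31}{20}-\frac{11}{10h}.$$

The fractional solutions are integral on all cross edges. The bounds therefore persist if the relaxation is strengthened by requiring every cross variable to be 0 or 1.

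*2) A Gap Above $4/3$ for Every Nontrivial Bias:* Theorem 2 gives $\gamma(\beta)\ge(3\beta+1)/(2\beta+1)$ for all $\beta\ge1$. Thus the conjectured metric bound of $4/3$ fails under any bias $\beta>1$.

*3) A Limit on Such Constructions:* Theorem 3 shows that, for arbitrary bias factors, an optimal tour costs at most $5/3$ times any 2-edge-connected spanning subgraph with independent cross edges. The worst case of this ratio lies between $23/15$ and $5/3$.

The lower bounds are unconditional, but they concern relaxations. They are not NP-hardness results, and they do not exclude a $3/2$-approximation analyzed by other means.

Section II discusses earlier work, and Section III sets up the instances. Sections IV–VI prove the three results in order. Section VII concludes.

## II. Related Work

### A. Algorithms for Biased Costs

Besides [1], [2], Zhao et al. [3] give an $(\alpha k+1)$-approximation for any fixed number $k$ of classes, and an $(\alpha+2+\varepsilon)$-approximation for the two-class path problem. The only earlier integrality-gap lower bounds for the two-class problems that we know of are inherited from the metric case.

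### B. Metric Integrality Gaps

For tours, three long paths between two hubs give a gap of $4/3$, which is conjectured to be the worst case [12]. Karlin, Klein, and Oveis Gharan [8] proved that the gap is strictly below $3/2$. For paths, a long cycle with antipodal terminals gives $3/2$ (see [13]), and Li [9] proved the matching upper bound. Monma, Munson, and Pulleyblank [10] showed that a metric tour costs at most $4/3$ times a 2-connected spanning subgraph, and that this is tight.

**Table I.** Worst-case ratios for metric and biased costs.

| Ratio | Metric | Two classes, unrestricted bias (this paper) |
|---|---|---|
| Tour / Held–Karp value | in $[4/3,\,3/2)$ | $\ge 23/15$ |
| Path / Held–Karp value | $3/2$ | $\ge 31/20$ |
| Tour / 2-edge-connected subgraph with independent cross edges | $4/3$ | in $[23/15,\,5/3]$ |

We reuse several metric ideas: the three-path example, the antipodal cycle, and triangles of half-edges at vertices of degree three. At $\beta=1$, the ring of Section V is essentially the donut of Boyd and Sebő [14]. Section VI starts from the one-third parity correction behind the bound of [10]. The new ingredient is a nesting of cycles of opposite classes, which makes a tour pay for connectivity in addition to parity.

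## III. Bipartitioned Networks

### A. The Biased Cost and Its Relaxation

Let $V=V_1\cup V_2$ be a partition and $w$ a metric on $V$. We call 1 and 2 *colors*, and an edge inside $V_c$ a *$c$-edge*. Such an edge has cost $\hat w(uv)=w(u,v)$. A cross edge has cost $\hat w(uv)=\beta(u,v)\,w(u,v)$, where $\beta(u,v)\ge1$. The bias is *uniform* if $\beta(u,v)$ is a constant $\beta$. Cross edges are *independent* if no two share a vertex.

Write $\mathrm{OPT}$ for the cost of an optimal tour and $\delta(S)$ for the set of edges leaving $S$. The Held–Karp value $\mathrm{HK}$ is the minimum of $\sum_e\hat w(e)x_e$ subject to

$$x\ge0,\qquad x(\delta(v))=2\ \ (v\in V),\qquad x(\delta(S))\ge2\ \ (\emptyset\ne S\subsetneq V).$$

For paths from $s$ to $t$, the right-hand side is 1 at $s$, at $t$, and for sets separating $s$ from $t$. The gaps $\gamma(\beta)$ and $\gamma_{\rm path}(\beta)$ are the suprema of $\mathrm{OPT}/\mathrm{HK}$ for the two problems.

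As in the definition used in [2], distinct vertices may have distance zero. This is inessential. Adding $\eta>0$ to all distances between distinct vertices does not decrease $\mathrm{OPT}$, and it raises $\mathrm{HK}$ by at most $\beta\eta|V|$.

### B. Layouts

Fix an integer $h\ge3$ and put $\theta=1-2/h$. A *layout* is a connected loopless multigraph whose edges have colors and positive lengths. Its edges are of two kinds:

- A *wire* has length 1 and is subdivided into $h$ *segments* of length $1/h$.
- A *link* is a single segment. Links occur only in Section V.

The nodes of the subdivided graph are its *points*.

A layout defines an instance with uniform bias $\beta$. At each point, place one vertex of $V_c$ for each color $c$ that occurs on a segment there. Let $w$ be shortest-path distance in the layout. A point with both colors is a *gate*. The edge between its two vertices is its *gate edge*, and it costs zero.

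The *skeleton* $H$ consists of all gate edges and, for each segment, the edge joining the vertices of that segment's color at its ends. If the layout has total length $L$, then $\hat w(H)\le L$.

**Lemma 1 (Fractional Tour).** *Suppose that $H$ is 2-edge-connected, has maximum degree three, and each vertex of degree three is an end of at least two wires of its color. Then the tour relaxation has a solution of cost at most $L$ that is integral on cross edges. If $H+st$ has these properties instead, the same holds for the $s$–$t$ path relaxation.*

*Proof.* Start with $x=1$ on $H$ and $x=0$ elsewhere. For each vertex $v$ of degree three, choose its neighbors $y,y'$ on two wires, and set $x_{vy}=x_{vy'}=x_{yy'}=1/2$. These triangles are disjoint because $h\ge3$. Each lies in one class, so the cost does not increase. Every degree is now 2.

Suppose some cut has value below 2, and choose one that splits the fewest triangles. If it splits a triangle, one vertex $u$ of that triangle is separated from the other two. Since $x(\delta(u))=2$, the side containing $u$ has another vertex. Moving $u$ across removes two half-edges from the cut and adds at most one unit edge, which contradicts the choice. So no triangle is split. The value of the cut is then its number of edges in $H$, which is at least 2, a contradiction.

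For paths, apply this construction to $H+st$ and delete $st$. ∎

### C. Routes and Loads

Let $\sigma$ be a Hamiltonian cycle or path. For each of its edges, fix a shortest path in the layout, called its *route*. Gate edges have empty routes.

The *load* of a segment is the number of routes using it. Its *$c$-load* counts only the routes of $c$-edges. At every point without a terminal of $\sigma$, the incident loads have even sum.

*Charge* each segment its length for every route using it, multiplied by $\beta$ for the route of a cross edge. The charges sum to $\hat w(\sigma)$.

**Lemma 2 (Wire Parity).** *If a wire has no terminal of $\sigma$ in its interior, then its segments have loads of equal parity. Call the wire odd or even accordingly. The routes have total length at least $1$ on an odd wire and at least $1+\theta$ on an even wire.*

*Proof.* The first claim follows from the even sums at interior points. At most one segment has load zero, since the vertices between two such segments would be disconnected from the rest of $\sigma$. Hence the length on an even wire is at least $2(h-1)/h=1+\theta$. On an odd wire, every segment is used. ∎

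## IV. A Gap of 23/15 for Large Bias

Throughout this section, $\beta\ge13$ and $h=\lfloor(\beta-1)/4\rfloor$.

### A. Construction Overview

A *cell* of color $c$ consists of the ten wires in Fig. 1.

```
                g1 ======= g1'
               /             \
    z ------- a               a' ------- z'
               \             /
                g2 ======= g2'
```

**Fig. 1.** A cell. Each single line is a wire of color $c$. Each double line is a pair of parallel wires of color $3-c$.

The wires $za$ and $a'z'$ are the *stems*, and the wires $ag_i$ and $g_i'a'$ are the *arms*. The three wires at $a$ form a *fork*, as do those at $a'$. A pair of parallel wires is a *lens*. A lens with its two arms is a *side*. The points $g_i,g_i'$ are gates.

Let $n\ge5$ be odd. A *chain* is a sequence of $n$ cells with colors $1,2,1,\dots,1$, in which the point $z'$ of each cell is the point $z$ of the next. These $n-1$ shared points are gates, called *junctions*.

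For tours, join two hubs $s,t$ by three chains. For paths, join the terminals $s,t$ by two chains. Lemma 1 applies in both cases and gives

$$\mathrm{HK}\le30n\ \text{ for tours},\qquad \mathrm{HK}\le20n\ \text{ for paths}.\tag{1}$$

Let $\sigma$ be any tour of the first instance, or any Hamiltonian $s$–$t$ path of the second. The two arms of a side have the same parity, which is the sum of the parities of its lens wires. We call it the parity of the side. Each stem's parity is the sum of the parities of the two sides. Hence all stems of a chain have the same parity, and we call the chain and its cells *odd* or *even* accordingly.

We show that an odd chain costs about 15 per cell and an even chain about 16 per cell. Parity at the hubs will force one chain to be even.

### B. The Excess of a Cell

A cell is *clean* if no route of a cross edge uses one of its segments. At a point other than a hub whose segments all lie in clean cells, the following holds for each color $c$:

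$$\text{the incident $c$-loads have odd sum}\iff\text{the point is a gate whose gate edge is in }\sigma.\tag{2}$$

Indeed, a route passing through the point contributes an even amount. A vertex of color $c$ at the point has two edges in $\sigma$, and each is either the gate edge or a $c$-edge contributing 1.

Let $e$ be a wire of color $c$ in a clean cell. Call the $c$-load its *own load*. By (2), the parity of the own load is constant along $e$.

A $(3-c)$-edge whose route uses $e$ is *foreign* to $e$. It traverses all of $e$, because the interior of $e$ contains no vertex of its color. Let $f(e)$ be the number of foreign edges, and define the *excess*

$$\xi(e)=f(e)+\begin{cases}1,&\text{if the own load of $e$ is even},\\0,&\text{otherwise.}\end{cases}$$

The excess of a fork, lens, or clean cell is the sum over its wires. For a cell that is not clean, define the excess to be 4 plus its number of even wires.

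**Lemma 3 (Cost of a Cell).** *A cell of excess $\xi$ receives charge at least $10+\theta\xi$.*

*Proof.* In a clean cell, the edges of $\sigma$ at an interior vertex of a wire have that wire's color. As in Lemma 2, at most one segment of the wire has own load zero. A wire $e$ therefore receives charge at least $1+f(e)$, and at least $1+\theta+f(e)$ if its own load is even. In both cases this is at least $1+\theta\xi(e)$.

In a cell that is not clean, apply Lemma 2 to every wire. Some segment carries a cross edge, which adds a further $(\beta-1)/h\ge4\ge4\theta$. ∎

**Lemma 4 (Forks and Lenses).** *The following hold in a clean cell.*

1. *A wire has odd excess if and only if it is even.*
2. *An edge foreign to a wire of a fork uses exactly two wires of that fork. A fork with $m$ such edges has excess at least $1+2m$.*
3. *A lens on an odd side has excess at least 1.*
4. *A lens on an even side has even excess. If neither arm of that side carries a foreign edge, this excess is at least 2.*

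*Proof.* Claim 1 holds because the load of a wire is its own load plus $f(e)$. It implies Claim 3 and the first part of Claim 4.

For Claim 2, a foreign edge reaches the center of the fork and cannot end there, so it uses exactly two of the wires. By (2), the three own loads at the center have even sum, so at least one is even.

For the rest of Claim 4, let $U$ be the set of vertices of the lens's color that lie on the lens, including its ends. If neither arm carries a foreign edge, the only edges of $\sigma$ that can leave $U$ are the two gate edges. Since $U$ contains no terminal, $\sigma$ uses both. By (2) at either gate, the own loads of the two lens wires have odd sum, so one of them is even. The excess of the lens is thus positive and even. ∎

### C. The Odd Case

**Lemma 5 (Odd Chain).** *Every odd cell has excess at least 5. Hence an odd chain has total excess at least $5n$.*

*Proof.* An odd cell has one odd side and one even side. The odd side contains an even lens wire, and the even side has two even arms. If the cell is not clean, its excess is therefore at least 7.

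If it is clean, each fork and the lens on the odd side contribute at least 1. If an arm of the even side carries a foreign edge, its fork contributes 2 more. Otherwise the lens on the even side contributes at least 2. ∎

### D. The Even Case

Call a gate *closed* if its gate edge is not in $\sigma$ and each incident segment carries only edges of that segment's color. A *break* of a chain is either a closed junction or a cell with a closed gate on each of its two sides.

**Lemma 6 (Breaks).** *Each chain has at most one break.*

*Proof.* Following the route of an edge of $\sigma$ gives a walk in $H$ between its ends. This walk takes a gate edge only when it must change color at that gate, and by definition this never happens at a closed gate. So $H$ remains connected after the gate edges of all closed gates are deleted. Two breaks in one chain would cut off the part between them, which contains a fork. ∎

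For a clean cell, let $k\in\{0,1,2\}$ be the number of its stems that carry a foreign edge. For any other cell, set $k=2$.

**Lemma 7 (Even Cell).** *An even cell has excess at least $4+2k$, or else it is a break and has excess at least $2+2k$.*

*Proof.* Both stems are even, and the two sides have equal parity. Every side contains an even wire. So a cell that is not clean has excess at least 8. Now assume the cell is clean.

*Case 1 (both sides odd).* By Lemma 4, the lenses contribute at least 2 and the forks at least $2+2k$.

*Case 2 (both sides even).* All six fork wires are even, so each has odd excess. Both lenses have even excess. The excess of the cell is therefore even and at least 6. This suffices unless $k=2$ and the excess is exactly 6.

In that situation each fork has excess 3 and each lens has excess 0. By Lemma 4(2), each fork has exactly one foreign edge, which uses the stem and one arm. So exactly two arms carry foreign edges. By Lemma 4(4), each side has one of these arms. Each side therefore also has an arm without a foreign edge.

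Consider the gate at the end of such an arm. The two lens wires have excess 0, so they carry no foreign edges and have odd own loads. The loads of the lens's color thus have even sum at this gate, and by (2) its gate edge is not in $\sigma$. The gate is closed. This holds on both sides, so the cell is a break. Its excess is $6=2+2k$. ∎

**Lemma 8 (Even Chain).** *An even chain has total excess at least $6n-4$.*

*Proof.* Consider a junction between two clean cells at which neither stem carries a foreign edge. Both stems are even, so both own loads are even. By (2), the junction is closed.

Hence every junction that is not closed is the end of a stem that carries a foreign edge or belongs to a cell that is not clean. If $b$ junctions are closed, the values $k$ therefore sum to at least $n-1-b$. If $b'$ cells are breaks, Lemma 7 gives total excess at least

$$4n+2(n-1-b)-2b'.$$

By Lemma 6, $b+b'\le1$. ∎

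**Theorem 1 (Gaps Beyond $3/2$).** *For $\beta\ge13$ and $h=\lfloor(\beta-1)/4\rfloor$,*

$$\gamma(\beta)\ge\frac{23}{15}-\frac{16}{15h},\qquad\gamma_{\rm path}(\beta)\ge\frac{31}{20}-\frac{11}{10h}.$$

*In particular, $\gamma(\beta)>3/2$ for $\beta\ge133$, and $\gamma_{\rm path}(\beta)>3/2$ for $\beta\ge93$.*

*Proof.* For tours, the loads at $s$ have even sum, so at least one of the three chains is even. Since $6n-4\ge5n$, Lemmas 3, 5, and 8 give

$$\mathrm{OPT}\ge30n+\theta(16n-4).$$

For paths, the loads at $s$ have odd sum, so one chain is odd and the other is even. Thus

$$\mathrm{OPT}\ge20n+\theta(11n-4).$$

Divide by the bounds in (1) and let $n\to\infty$. The limits are $1+8\theta/15$ and $1+11\theta/20$, which are the stated bounds. They exceed $3/2$ for $h\ge33$ and $h\ge23$, respectively. ∎

**Remark 1 (Other Lower Bounds on the Optimum).** The skeleton of the tour instance is 2-edge-connected and has maximum degree three, so it is 2-connected. The same ratio therefore holds against a cheapest 2-connected spanning subgraph. By Lemma 1, it also holds against the mixed-integer relaxation in which all cross variables are integral.

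## V. A Gap Above 4/3 for Every Nontrivial Bias

### A. Construction Overview

Fix $\beta\ge1$, any $h\ge3$, and an even $n\ge4$. Arrange $n$ lenses of alternating colors in a ring. Between consecutive lenses place a gate. Join it to the nearer end of each of these two lenses by a link of that lens's color and of length $1/(2\beta)$. Lemma 1 gives

$$\mathrm{HK}\le n(2+1/\beta).\tag{3}$$

A tour that goes once around the ring pays about 3 in each lens. A tour that goes out and back must pass almost every gate twice, but it can use the free gate edge only once.

### B. The Cost of a Tour

**Lemma 9 (Ring).** *Every tour $\sigma$ costs at least $(n-1)(3+1/\beta-2/h)$.*

*Proof.* All links have loads of the same parity.

*Case 1 (odd loads).* Every link is used, and each lens has one odd and one even wire. By Lemma 2, the cost is at least $n(3+1/\beta-2/h)$.

*Case 2 (even loads).* Every lens receives charge at least 2. Call a lens *skipped* if a single route contains both of its links.

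Such a route uses a whole wire of the lens. Deleting its edge from $\sigma$ leaves a Hamiltonian path with terminals outside the lens and with odd loads on the two links. By Lemma 2, this path has length at least $2+\theta$ on the lens. So a skipped lens receives charge at least $4-2/h$. Let it keep 2 and pass $1-1/h$ to each adjacent gate.

Call a gate *exceptional* in either of the following situations:

- One of its links has load zero.
- No route passes through it, and each of its two vertices sends both of its edges along a single link.

In both situations, the ring can be cut open at the gate, with the two vertices assigned to suitable sides, so that no edge of $\sigma$ crosses the cut. Two such cuts would disconnect $\sigma$. Hence at most one gate is exceptional.

Consider any other gate $z$. Both links have load at least 2, so the routes have length at least $2/\beta$ on them. We claim that the charge on these links, plus the amount passed to $z$, is at least $1+1/\beta-1/h$. This is immediate if an adjacent lens is skipped. Otherwise every edge routed along one of the links has an end in that link's lens, and there are two possibilities.

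- Some route uses both links. Its edge joins the two lenses and is therefore a cross edge.
- No route uses both links. Then at least four routes end at $z$. The two vertices at $z$ have total degree four, so each link carries exactly two routes. Since $z$ is not exceptional, each vertex sends one edge along each link.

In either case each link carries a cross edge. This adds $(\beta-1)/\beta$ to the charge and proves the claim.

The total cost is therefore at least $2n+(n-1)(1+1/\beta-1/h)$, which is at least the stated bound. ∎

**Theorem 2 (Every Bias).** *For every $\beta\ge1$,*

$$\gamma(\beta)\ge\frac{3\beta+1}{2\beta+1}.$$

*Proof.* Combine Lemma 9 with (3), and let $n,h\to\infty$. ∎

**Remark 2 (Three Classes).** With three classes the gap is unbounded as $\beta$ grows, as a coloring of the standard nine-vertex example shows. Join two points $p,q$ by three paths of length 2. Give class $i$ a vertex $p_i$ at $p$, a vertex $q_i$ at $q$, and a vertex $m_i$ at the middle of path $i$. Put $x=1$ on $p_im_i$ and $m_iq_i$, and $x=1/2$ on the triangles at $p$ and $q$. This is feasible by the argument of Lemma 1, and it costs 6. A tour without a cross edge of positive length would contain all three paths $p_im_iq_i$. It would then have to match $p_1,p_2,p_3$ among themselves, which is impossible. So $\mathrm{OPT}\ge\beta$.

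## VI. A 5/3 Bound for Subgraphs with Independent Cross Edges

### A. Proof Overview

Both tour constructions compare $\mathrm{OPT}$ with a 2-edge-connected skeleton whose cross edges are independent. We now bound what any such comparison can give, allowing arbitrary bias factors. The proof deletes some cross edges and then corrects parity separately in each class.

Write $\mathrm{Odd}(F)$ for the set of odd-degree vertices of an edge set $F$. A *$T$-join* is an edge set $F$ with $\mathrm{Odd}(F)=T$. We use the following theorem of Edmonds and Johnson [15]. In a graph with nonnegative costs $c$, let $|T|$ be even, and let $y\ge0$ satisfy $y(\delta(S))\ge1$ whenever $|S\cap T|$ is odd. Then some $T$-join costs at most $\sum_ec_ey_e$.

Let $H$ be a 2-edge-connected spanning subgraph with independent cross edges. If $|S\cap\mathrm{Odd}(H)|$ is odd, then $|\delta_H(S)|$ is odd and hence at least 3. Taking $y=1/3$ gives an $\mathrm{Odd}(H)$-join $J\subseteq H$ with

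$$\hat w(J)\le\hat w(H)/3.\tag{4}$$

All degrees in $C=H\setminus J$ are even.

Call a cut of $H$ *thin* if it consists of exactly two edges, both in $C$. Partition $V$ into *blocks*, placing two vertices together when no thin cut separates them. Every edge of $J$ lies inside a block. From each block that contains an odd number of cross edges of $J$, choose one such edge. Let $D$ be the set of chosen edges.

### B. Constructing the Tour

**Lemma 10 (Safe Deletion).** *The graph $H\setminus D$ is connected.*

*Proof.* Otherwise $D$ contains a minimal cut $\delta_H(A)$, both of whose sides induce connected subgraphs of $H$. This cut has at least two edges. They lie in different blocks, so some thin cut $\{e,e'\}$ separates two of them.

The edge $e$ lies on a cycle of $C$, and that cycle must also contain $e'$. The cycle avoids $D$, so we may assume that it lies outside $A$. Then $H[A]$ is connected and contains neither $e$ nor $e'$. Hence $A$ lies on one side of the thin cut, and so does every edge of $\delta_H(A)$. This is a contradiction. ∎

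**Theorem 3 (The $5/3$ Bound).** *In any two-class BTSP instance, every 2-edge-connected spanning subgraph $H$ with independent cross edges satisfies $\mathrm{OPT}\le\frac53\hat w(H)$. The constant cannot be replaced by one below $23/15$.*

*Proof.* The second claim follows from the skeletons of Section IV. We prove the first.

*A second join.* Let $Q$ be the set of $V_2$-ends of the cross edges of $J\setminus D$. Every block contains an even number of vertices of $Q$. Suppose $|S\cap Q|$ is odd and $\delta_H(S)$ contains no edge of $J$. This cut has positive even size. It is not thin, because $S$ is not a union of blocks. So it has at least four edges.

Apply [15] with $y=1$ on $J$ and $y=1/4$ on $C$, using costs 0 on $J$ and $\hat w$ on $C$. This gives a $Q$-join $K\subseteq H$ with $\hat w(K\cap C)\le\hat w(C)/4$.

*Parity correction in each class.* Let $J_2$ be the set of 2-edges of $J\setminus D$, and let $J_1$ be the rest of $J\setminus D$. Put $T_c=\mathrm{Odd}(H\setminus D)\cap V_c$. Since $\mathrm{Odd}(J\setminus D)=\mathrm{Odd}(H\setminus D)$, we have $\mathrm{Odd}(J_c)=T_c\,\triangle\,Q$. Hence $R_c=J_c\,\triangle\,K$ is a $T_c$-join.

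Each edge of $J\setminus D$ lies in exactly one of $R_1,R_2$. Each other edge lies in both if it is in $K$, and in neither otherwise. Therefore

$$\hat w(R_1)+\hat w(R_2)\le\hat w(J\setminus D)+2\hat w(D)+\tfrac12\hat w(C).$$

The join $R_c$ contains edge-disjoint paths pairing the vertices of $T_c$. Replace each path by the $c$-edge between its ends. Since $w$ is a metric and $w\le\hat w$, this does not increase the cost. Add these edges to $H\setminus D$. By Lemma 10, the result $F$ is a connected spanning multigraph with even degrees. By (4),

$$\hat w(F)\le\hat w(H)+\hat w(J)+\tfrac12\hat w(C)=\tfrac32\hat w(H)+\tfrac12\hat w(J)\le\tfrac53\hat w(H).$$

*Shortcutting.* Each vertex meets at most one cross edge of $F$. Take an Eulerian tour of $F$. For each vertex, keep the visit incident with its cross edge if there is one, and any single visit otherwise. Between consecutive kept visits, the tour is either one cross edge or a walk inside one class. Shortcutting these walks gives a Hamiltonian cycle of cost at most $\hat w(F)$. ∎

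## VII. Conclusion

Two classes with a sufficiently large uniform bias push the Held–Karp integrality gap above $3/2$, for both tours and paths. Any improvement of the ratio $2\alpha+\varepsilon$ that is certified by this relaxation and holds for all biases must stop at $23/15$ or above. The exact gap remains open, as does the best constant in Theorem 3. It is also open whether a method that bypasses the relaxation, such as the dynamic programming of [11] for metric paths, can reach $3/2$ for the BTSP.
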